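# Policies for Multi-Agency Recovery With and Without Hand-offs: Tight Bounds on the Price of Exclusive Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a disaster, damaged components lose health until they fail irreversibly or are fully repaired, and an authority with a limited budget distributes them among $M$ repair agencies. In the model of Gehlot, Sundaram and Ukkusuri, each component goes to at most one agency. We determine how many repairs this rule can cost, for arbitrary positive constant rates, arbitrary costs and any budget. In the worst case, letting agencies share components multiplies the number of repaired components by $(1+o(1))M$. We also find the order of this factor as a joint function of $M$ and the disparity between the agencies' repair rates. Allowing one hand-off per component reduces the worst-case factor to $\Theta(\log M)$, and no fixed number of agencies per component improves this order. Polynomial-time greedy algorithms attain all these bounds up to constant factors. One of them also approximates the original problem within a large absolute constant.

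## I. Introduction

Flooded roads and cracked pipelines keep degrading while they wait for repair, so the allocation of repair crews decides which of them can be saved. Gehlot, Sundaram and Ukkusuri modeled this for one agency in [2], and for several agencies under a budget in [1]. The paper [1] gives an optimal policy when repair is much faster than deterioration. It also gives a $1/2$-optimal policy when deterioration is at least as fast as repair, assuming rates that are common to all components, equal costs and an integrality condition. Intermediate rates and general heterogeneous instances are left open there.

The model of [1] requires the allocation to be *exclusive*: no component is given to two agencies. This excludes a natural practice in which one agency stabilizes a component until a better equipped agency is free to finish it. An authority that writes repair contracts therefore needs to know how much exclusivity loses, and how much coordination would recover the loss. We study both questions without assuming any relation between the repair and deterioration rates.

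The closest work concerns the migration of jobs between machines. Kalyanasundaram and Pruhs [3] showed that forbidding migration on $m$ identical machines costs only a constant factor. Megow and Zondervan [4] showed that $2m-1$ machines suffice, and that a logarithmic factor is needed under restricted assignment. Karakostas and Kolliopoulos [5] bounded the gain in throughput from migrating $n$ jobs by $O(\log n)$ under restricted assignment. They obtained $O(\sqrt n)$ on unrelated machines when every eligible machine can complete a job alone.

In these models a job needs a fixed amount of work within a given window. Here the work depends on the policy, a component must be kept alive at all times, and several agencies may work on it at once. Those results therefore do not apply directly.

### A. Our contributions

Suppose the agencies' repair rates on any one component differ by a factor of at most $\kappa\ge1$. With logarithms to base 2, put
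$$\Lambda=\log(2\min\{M,\kappa\}),\qquad \psi(\kappa)=\frac{\log 4\kappa}{\log\log 4\kappa}.$$
We compare the best unrestricted policy with the best policy in a given class, and prove the following worst-case ratios.

| Policies | Instances | Ratio |
|---|---|---|
| Exclusive | all | between $M$ and $M+O(M^{2/3})$ |
| Exclusive | disparity at most $\kappa$ | $\Theta(\Lambda+\min\{M,\psi(\kappa)\})$ |
| Exclusive | disparity at most $\kappa$, repair at least as fast as deterioration | $\Theta(\Lambda)$ |
| One hand-off per component | disparity at most $\kappa$ | $\Theta(\Lambda)$ |
| At most $k$ agencies per component, $k\ge2$ fixed | disparity at most $\kappa$ | $\Theta(\Lambda)$ |

None of the bounds depends on the number of components. Our exclusive policy is also within an absolute constant of the best exclusive policy. To our knowledge, this is the first such guarantee for the problem of [1] that covers all positive rates, costs and budgets. The constant is large and does not improve on [1] in the two cases treated there.

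Several tools are borrowed. Logarithmic time scales are familiar in time-dependent scheduling [6]. Scanning intervals by their right ends and separating large from small demands follows [7]. Pruning a greedy solution by an averaging argument appears in [8]. The logarithmic upper bound adapts the proof of the Hardy–Littlewood maximal inequality [9].

Section II defines the problem. Sections III and IV treat exclusive and shared allocations, respectively.

## II. Problem Statement

Following [1], we call the components *nodes* and the agencies *entities*. There are $N$ nodes and $M\le N$ entities. Node $j$ has initial health $v_0^j\in(0,1)$ and deterioration rate $\Delta_{dec}^j>0$. Entity $h$ repairs it at rate $\Delta_{inc}^{j,h}>0$ and charges $c_h\ge0$ per allocated node. The budget is $\beta\in[0,\infty]$.

An *allocation* gives each entity $h$ a set $\mathcal U_h$ of nodes, subject to $\sum_h c_h|\mathcal U_h|\le\beta$. The sets may overlap, in which case every entity that receives a node is paid for it. In step $t=0,1,\ldots$, which leads from time $t$ to time $t+1$, each entity targets one of its nodes or idles.

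Let $\mathcal T_t^j$ be the set of entities targeting $j$ in step $t$. Health values $0$ (failed) and $1$ (repaired) are permanent. Otherwise,
$$
v_{t+1}^j=\begin{cases}\min\{1,\ v_t^j+\sum_{h\in\mathcal T_t^j}\Delta_{inc}^{j,h}\}&\text{if }\mathcal T_t^j\neq\emptyset,\\ \max\{0,\ v_t^j-\Delta_{dec}^j\}&\text{if }\mathcal T_t^j=\emptyset.\end{cases}
$$
A *policy* consists of an allocation and the targeting sequences. Its *reward* is the number of nodes that it repairs.

**Definition 1.** A *$k$-policy* allocates every node to at most $k$ entities. A $1$-policy is called *exclusive*. A *relay policy* is a $2$-policy with at most one hand-off per node: the second entity, if there is one, starts only after the first has left the node for good.

Let $J_k^*$ be the largest reward of a $k$-policy, and $J^*$ the largest reward of any policy. Replacing an idle step by a targeting step never lowers a health value, so $J_1^*$ is the optimum of the problem in [1]. The *disparity* of an instance is $\max_{j,h,h'}\Delta_{inc}^{j,h}/\Delta_{inc}^{j,h'}$.

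**Problem 1.** Determine $\Gamma_k(M,\kappa)$, the supremum of $J^*/J_k^*$ over instances with at most $M$ entities, disparity at most $\kappa\in[1,\infty]$, and $J^*>0$. Find policies that achieve this ratio.

We set $\psi(\infty)=\infty$. Implied constants are absolute unless stated otherwise. Running times refer to rational inputs written in binary, with targeting sequences output as lists of blocks of consecutive steps.

It is convenient to measure the health of node $j$ in units of $\Delta_{dec}^j$. Put
$$d_j=\frac{v_0^j}{\Delta_{dec}^j},\qquad r_j=\frac{1-v_0^j}{\Delta_{dec}^j},\qquad \rho_{jh}=\frac{\Delta_{inc}^{j,h}}{\Delta_{dec}^j}.$$
Health then starts at $d_j$, drops by $1$ in an untargeted step, and gains $\rho_{jh}$ whenever $h$ targets the node. The node fails at $0$ and is repaired at $d_j+r_j$. We use these units from now on.

## III. Policies with One Entity per Node

### A. Removing the budget

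We first show that the budget changes our ratios only by an additive constant.

**Lemma 1.** Let $k\in\{1,2\}$, and let $\bar J$ denote either $J^*$ or $J_1^*$. Suppose that, for every nonempty subset of the entities and with $\beta=\infty$, a procedure returns a $k$-policy whose reward is at least $1/\gamma$ times the value $\bar J$ of that subinstance. Then at most $N$ calls yield a $k$-policy for the original instance with reward at least $\bar J/(\gamma+2k-1)$. If the procedure returns relay policies, the result is a relay policy.

*Proof.* If every cost exceeds $\beta$, then $\bar J=0$. Otherwise one affordable entity can repair one node, which gives a first candidate.

For each $z\in\{1,\ldots,N\}$, call the procedure on the entities with $c_h\le\beta/(kz)$, if there are any. If it repairs at least $z$ nodes, keep exactly $z$ of them in the allocation. This candidate respects the budget.

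Let $z\ge1$ be the best candidate reward. We may assume $z<N$. Call an entity cheap if $c_h\le\beta/(k(z+1))$. The attempt for $z+1$ failed, so a policy attaining $\bar J$ repairs at most $\gamma z$ nodes that are allocated only to cheap entities. It allocates at most $k(z+1)-1\le(2k-1)z$ nodes to the other entities. ∎

Passing to a subset of the entities preserves all our assumptions on rates. In the proofs below we therefore take $\beta=\infty$, and budgeted instances are always handled through Lemma 1.

### B. Conditions for repairing a node

Consider any policy, and a node $j$ that it repairs at time $C_j$. Let $W_{jh}(t)$ count the steps before time $\min\{t,C_j\}$ in which $h$ targets $j$. Write $W_{jh}=W_{jh}(\infty)$, and note that $\sum_jW_{jh}(t)\le t$. Define
$$E_j(t)=\sum_h(1+\rho_{jh})W_{jh}(t),\qquad \tau_j=E_j(\infty).$$
For $t\le C_j$, let $A_j(t)$ count the steps before time $t$ in which nobody targets $j$. Put $\sigma_j=\min\{d_j,A_j(C_j)\}$.

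**Lemma 2.** Node $j$ is first targeted in a step numbered at most $\sigma_j$, and $C_j\le\tau_j$. Moreover,
$$\tau_j\ge\sum_h\rho_{jh}W_{jh}\ge r_j+\sigma_j,\tag{1}$$
$$E_j(t)\ge\min\{t-\sigma_j,\ \tau_j\}\quad\text{for all integers }t\ge0.\tag{2}$$

*Proof.* If $j$ is first targeted in step $t$, then $t<d_j$ and $t\le A_j(C_j)$.

For $t\le C_j$ we have $\sum_hW_{jh}(t)\ge t-A_j(t)$. Survival gives $\sum_h\rho_{jh}W_{jh}(t)>A_j(t)-d_j$. Thus $E_j(t)$ is at least both $t-A_j(t)$ and $t-d_j$. For $t\ge C_j$ we have $E_j(t)=\tau_j$. This proves (2).

Repair requires $\sum_h\rho_{jh}W_{jh}\ge r_j+A_j(C_j)$. This gives (1), and also $\tau_j\ge C_j+r_j$. ∎

For $i\ge0$, *epoch* $i$ consists of the $2^i$ steps $2^i,\ldots,2^{i+1}-1$. A *window* $[p,q]$ is an interval of epochs. It is *admissible* for $(j,h)$ if
$$2^{p+1}\le d_j\quad\text{and}\quad\min\{1,\rho_{jh}\}\,2^q\ge r_j+2^p.$$

**Lemma 3.** Node $j$ is repaired in each of the following situations.

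(a) The window $[p,q]$ is admissible for $(j,h)$, and $h$ targets $j$ throughout it.

(b) We have $2^{p+1}\le d_j$, $r_j\le2^{q+1}$ and $0<s\le2^p$. In each epoch $i\in[p,q]$, an entity with $\rho_{jh}\ge s$ targets $j$ for $\lceil2^{i+2}/s\rceil$ steps.

The number of steps that (b) uses in epoch $i$ is at most $5\cdot2^i/s$.

*Proof.* (a) At time $2^p$ the node is alive and needs a gain of at most $r_j+2^p$. At least $2^q$ steps are available.

(b) The node is alive at all times $t<2^{p+1}$. Suppose it is alive and unrepaired throughout an epoch $i\in[p,q]$. Then it gains at least $2^{i+2}$ in that epoch, which exceeds its total loss at any time $t<2^{i+2}$. By induction it does not fail up to time $2^{q+1}$. By that time it is repaired, since $d_j-2^{q+1}+2^{q+2}\ge d_j+r_j$.

The last claim follows from $1\le2^i/s$. ∎

### C. Allocating nodes to entities

An *offer* is a triple $(j,h,[p,q])$ in which $2^{p+1}\le d_j$ and $q$ is the least integer that makes the window admissible for $(j,h)$. Its *strength* is $s=\min\{\rho_{jh},2^p\}$. For a set $I$ of epochs, $P_h(I)$ denotes the number of accepted offers of entity $h$ whose last epoch lies in $I$.

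> **Algorithm 1: Exclusive allocation**
>
> 1. Scan the offers in nondecreasing order of $q$. Accept an offer if its node has no accepted offer and $15P_h([p,q])<s$.
> 2. Call an accepted offer *heavy* if $s\le15$, and *light* otherwise. The *burden* of a light offer with last epoch $q$ is the sum of $1/s$ over the light offers of the same entity that were accepted later and contain $q$. Discard the light offers whose burden exceeds $2/15$.
> 3. Each entity executes either its heavy offers, using Lemma 3(a), or its remaining light offers, using Lemma 3(b). It chooses the larger collection.
> 4. If fewer than $M$ nodes are repaired in this way, give one distinct node to each entity instead.

All values of $p$ and $q$ are polynomial in the input length, and so is the running time.

From now on $P_h$ has its value at the end of step 1, and a node is *accepted* if one of its offers was accepted in that step. Let $g_h$ be the number of accepted offers of $h$, and put
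$$P=\sum_hP_h,\qquad G=\sum_hg_h,\qquad Z=\max\{G,M\}.$$

**Lemma 4.** Algorithm 1 returns an exclusive policy with reward at least $\max\{G/3,M\}\ge Z/3$. If $j$ is not accepted and $[p,q]$ is admissible for $(j,h)$, then
$$\min\{\rho_{jh},2^p\}\le15P_h([p,q]).\tag{3}$$

*Proof.* Fix an entity. If two of its accepted windows meet, the one accepted later contains the last epoch of the other. A heavy offer is accepted only when its count $P_h([p,q])$ is zero, so heavy windows are pairwise disjoint.

By the acceptance test, each light offer adds less than $1/15$ to the sum of all burdens. Hence at least half of the light offers remain. Among those that remain and contain an epoch $i$, consider the one accepted first. All the others count toward its burden, so the values $1/s$ of these offers sum to at most $1/15+2/15=1/5$. The steps required by Lemma 3(b) therefore fit into epoch $i$.

Both collections are thus feasible, and the larger has at least $g_h/3$ members.

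Finally, the offer of $(j,h)$ that starts at $p$ was rejected, and its window lies in $[p,q]$. This gives (3). ∎

### D. Comparison with an arbitrary policy

Fix a reference policy. In this subsection, "node" means a node that this policy repairs. For a node with $\sigma_j\ge2$, define the window $I_j=[p_j,q_j]$ by
$$2^{p_j+1}\le\sigma_j<2^{p_j+2},\qquad 2^{q_j-2}<\tau_j\le2^{q_j-1}.$$
Also put
$$\mathcal H_j=\{h:\rho_{jh}2^{q_j}\ge r_j+\sigma_j\},\qquad x_{jh}(i)=\frac{W_{jh}(2^{i+3})}{2^{i+3}}.$$

**Lemma 5.** The window $I_j$ is admissible for every $h\in\mathcal H_j$, and $\mathcal H_j$ contains every $h$ with $\rho_{jh}\ge1$. Furthermore,
$$\sum_{h\in\mathcal H_j}\rho_{jh}W_{jh}\ge\frac{r_j+\sigma_j}{2},\tag{4}$$
$$\sum_h(1+\rho_{jh})x_{jh}(i)\ge\frac1{32}\quad\text{for all }i\in I_j,\tag{5}$$
$$\sum_jx_{jh}(i)\le1\quad\text{and}\quad\sum_{j:\,q_j\le q}W_{jh}\le2^q\quad\text{for all }h,i,q.\tag{6}$$

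*Proof.* The first two claims follow from $\sigma_j\le d_j$ and $2^{q_j}\ge\tau_j\ge r_j+\sigma_j$.

Since $\sum_hW_{jh}\le\tau_j\le2^{q_j-1}$, the entities outside $\mathcal H_j$ contribute at most $(r_j+\sigma_j)/2$ to the sum in (1). This gives (4).

For $i\in I_j$, inequality (2) gives $E_j(2^{i+3})\ge\min\{2^{i+2},2^{i-2}\}$, which is (5).

Finally, (6) holds because an entity targets at most one node per step and $C_j\le2^{q_j}$. ∎

This already gives a guarantee for the problem of [1].

**Theorem 1.** For all positive rates, all costs and any budget, Algorithm 1 and Lemma 1 give in polynomial time an exclusive policy with reward at least $J_1^*/1722$.

*Proof.* Take an optimal exclusive policy as the reference. By Lemma 2, at most $2M$ nodes have $\sigma_j<2$. At most $G$ nodes are accepted. Let $j$ be any other node, and let $h$ be its entity. By (4), $h\in\mathcal H_j$, so (3) leaves two cases.

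In the first case, $2^{p_j}\le15P_h(I_j)\le15g_h$. Then $h$ targets $j$ before time $60g_h$. There are at most $60G$ such nodes.

In the second case, $\rho_{jh}\le15P_h(I_j)$. Then $P_h(I_j)\ge1$, so $1+\rho_{jh}\le16P_h(I_j)$. By (5), $\sum_{i\in I_j}P_h(i)x_{jh}(i)\ge1/512$. By (6), there are at most $512G$ such nodes.

Thus $J_1^*\le2M+573G$, which is at most $1721$ times the reward of Algorithm 1. Lemma 1 adds $1$ to this ratio. ∎

We now allow the reference policy to share nodes. Call a node $j$ *regular* if it is not accepted, $\sigma_j\ge2$, and $\rho_{jh}\le2^{p_j}$ for all $h$. For a regular node, (3) becomes
$$0<\rho_{jh}\le15P_h([p_j,q])\quad\text{whenever }[p_j,q]\text{ is admissible for }(j,h).\tag{7}$$

**Lemma 6.** For each $p$, at most $632Z$ unaccepted nodes have $p_j=p$. The number of nodes that are not regular is $O(\Lambda Z)$.

*Proof.* Let $j$ be unaccepted with $\sigma_j\ge2$. Taking $q$ large in (3) gives
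$$\min\{\rho_{jh},2^{p_j}\}\le15g_h\quad\text{for every }h.\tag{8}$$

Fix $p$. The entities with $2^p\le15g_h$ together target at most $120G$ nodes before time $2^{p+3}$. For every other unaccepted node with $p_j=p$, (5) and (8) give $\sum_h(1+15g_h)x_{jh}(p)\ge1/32$. By (6), there are at most $32(M+15G)\le512Z$ of these. This proves the first claim.

At most $G$ nodes are accepted, and by Lemma 2 at most $5Z$ nodes have $\sigma_j<4Z/M$. Any other node that is not regular has $2^{p_j}>Z/M$, and has $\rho_{jh}>2^{p_j}$ for some $h$.

Applying (8) to this $h$ gives $2^{p_j}\le15G$. If $\kappa<\infty$, every rate of $j$ exceeds $2^{p_j}/\kappa$, so applying (8) to the entity with the least $g_h$ gives $2^{p_j}\le15\kappa G/M$. Hence
$$Z/M<2^{p_j}\le15\min\{M,\kappa\}\,Z/M.$$
This leaves $O(\Lambda)$ values of $p_j$, and the first claim applies to each. ∎

The next lemma is the central estimate. Inequality (7) says that an entity with a high rate on $j$ has many accepted offers ending *somewhere* in $I_j$. The reference policy may use that entity in a different part of the window. A maximal function bounds what it can gain by doing so.

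**Lemma 7.** Let $\mathcal S$ be a set of regular nodes. Let $\nu$ be a finitely supported nonnegative measure on the epochs, of total mass $u$, with $\nu(I_j)\ge1$ for all $j\in\mathcal S$. Then $|\mathcal S|=O(Mu+\Lambda G)$.

*Proof.* Assume $\mathcal S\ne\emptyset$, so that $u,G>0$. The measure $\mu=\nu/u+P/G$ has total mass $2$, and $\mu(I_j)\ge1/u$. Define
$$f_h(i)=\max\left\{\frac{\rho_{jh}}{\mu(I_j)}:\ j\in\mathcal S,\ i\in I_j,\ \rho_{jh}\ge1\right\},$$
with $f_h(i)=0$ if there is no such node. For all $j\in\mathcal S$, $i\in I_j$ and $h$, we have $(1+\rho_{jh})/\mu(I_j)\le2u+f_h(i)$. Average (5) over $I_j$ with respect to $\mu$, sum over $j$, and use (6). This gives
$$\frac{|\mathcal S|}{32}\le4Mu+\sum_h\int f_h\,d\mu.\tag{9}$$

Put $\lambda_0=u+G/M$. We claim that
$$f_h\le15\min\{M,\kappa\}\lambda_0.\tag{10}$$
Consider $j\in\mathcal S$ with $\rho_{jh}\ge1$. By (7), $\rho_{jh}\le15P(I_j)\le15G\mu(I_j)$, which gives the bound $15M\lambda_0$.

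For the other bound, if $\rho_{jh}<\kappa$, then $\rho_{jh}/\mu(I_j)\le\kappa u$. If $\rho_{jh}\ge\kappa$, then every $h'$ has $\rho_{jh'}\ge1$, so $\rho_{jh}\le\kappa\rho_{jh'}\le15\kappa P_{h'}(I_j)$. Averaging over $h'$ gives $\rho_{jh}/\mu(I_j)\le15\kappa G/M$. This proves (10).

By (7), the set $\{f_h>\lambda\}$ is a union of windows that satisfy $\mu(I_j)<15P_h(I_j)/\lambda$. A minimal subfamily of intervals with the same union covers each epoch at most twice. Therefore $\mu\{f_h>\lambda\}\le30g_h/\lambda$. Integrating over $\lambda$, with the trivial bound $2$ below $\lambda_0$ and the cutoff (10), gives
$$\int f_h\,d\mu\le2\lambda_0+30g_h\ln(15\min\{M,\kappa\}).$$
Substituting this into (9) completes the proof. ∎

We can now bound the loss from exclusivity.

**Theorem 2.** Consider an instance with positive rates, disparity at most $\kappa$, arbitrary costs and any budget. Algorithm 1 and Lemma 1 give in polynomial time an exclusive policy whose reward $J$ satisfies
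$$J^*=O\big(\Lambda+\min\{M,\psi(\kappa)\}\big)\,J.$$
If $\Delta_{inc}^{j,h}\ge\Delta_{dec}^j$ for all $j$ and $h$, then $J^*=O(\Lambda)J$.

*Proof.* Take an optimal unrestricted policy as the reference. By Lemmas 4 and 6, it suffices to count the regular nodes.

If all $\rho_{jh}\ge1$, then (7) gives $P_h(I_j)\ge1$ for every $h$. Lemma 7 with $\nu=P/M$ proves the second claim.

In general, $\mathcal H_j\ne\emptyset$ by (4), so $P(I_j)\ge1$. Lemma 7 with $\nu=P$ bounds the number of regular nodes by $O(MG)$.

It remains to prove the bound $O((\Lambda+\psi(\kappa))G)$ for finite $\kappa$. Put $\ell=\lceil\log4\kappa\rceil$ and $L=\lceil\frac12\log\ell\rceil$. Since $I_j$ is admissible for some entity, $[p_j,q_j+\ell]$ is admissible for all of them. Hence $P([p_j,q_j+\ell])\ge M$ by (7).

First consider the nodes with $q_j-p_j\ge L$. Define
$$\nu(i)=\frac1M\left(P(i)+\frac1LP([i+1,i+\ell+L])\right).$$
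An accepted offer ending in $I_j$ contributes at least $1/M$ to $\nu(I_j)$. One ending in $(q_j,q_j+\ell]$ contributes $1/(ML)$ to each of the last $L$ epochs of $I_j$. Thus $\nu(I_j)\ge1$. The total mass of $\nu$ is at most $(2+\ell/L)G/M$, so Lemma 7 bounds the number of these nodes by $O((\Lambda+\ell/L)G)$.

Next consider the nodes with $q_j-p_j<L$. By (4) and (7),
$$2^{q_j-L}\le\sigma_j/2\le15\sum_hP_h((q_j-L,q_j])\,W_{jh}.$$
By (6), at most $15\cdot2^LP((q-L,q])$ of them have $q_j=q$. Summing over $q$ gives at most $15L2^LG$ nodes.

Both $\ell/L$ and $L2^L$ are $O(\psi(\kappa))$, which proves the theorem. ∎

When the disparity is unbounded, we can also identify the leading constant.

**Theorem 3.** Every instance with $M$ entities and positive rates satisfies $J^*\le(M+O(M^{2/3}))J_1^*$, for all costs and budgets.

*Proof.* Let $z=J_1^*$, so that $Z\le3z$. Take an optimal unrestricted policy as the reference. By Lemma 6 it suffices to count the regular nodes. Choose an integer $L\ge1$ such that $K=2^L=\Theta(M^{1/3})$.

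For a regular node $j$, let $q_j'\le q_j$ be the least integer such that $[p_j,q_j']$ is admissible for some entity. By Lemma 3(a), at most $z$ of these windows can be pairwise disjoint. Since they are intervals, there are epochs $e_1<\dots<e_m$, with $m\le z$, that together meet all of them.

Put $e_a=-\infty$ for $a<1$ and $e_a=\infty$ for $a>m$, and let $\mathcal N_a=(e_{a-K},e_{a+2K})$. Every epoch lies in at most $3K$ of these sets, so
$$\sum_{a=1}^mP(\mathcal N_a)\le3KG.\tag{11}$$

Apply Lemma 7 with mass $1/K$ at each of $e_1,\ldots,e_m$. It shows that $O(Mz/K+\Lambda z)$ regular nodes have at least $K$ of these epochs in $I_j$. Attach every other regular node $j$ to some $e_a\in[p_j,q_j']$. Since $L\le K$, we have $[p_j,q_j+L]\subseteq\mathcal N_a$. We count the nodes attached to $e=e_a$ in two classes.

*Nodes with $q_j\le e+L+3$.* Minimality of $q_j'$ gives $\min\{1,\rho_{jh}\}<(r_j+\sigma_j)2^{1-q_j'}$ for all $h$. Also $\rho\le(1+\rho)\min\{1,\rho\}$ for all $\rho>0$. Hence (4) and (7) give
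$$2^{e-2}\le2^{q_j'-2}\le\sum_{h\in\mathcal H_j}(1+\rho_{jh})W_{jh}\le16\sum_hP_h(\mathcal N_a)W_{jh}.$$
By (6), there are at most $512K\,P(\mathcal N_a)$ such nodes.

*Nodes with $q_j\ge e+L+4$.* Let $t=2^{e+L+2}$. Then $\sigma_j<t/K$ and $\tau_j>t$, so (2) gives $E_j(t)\ge(1-1/K)t$. If $\rho_{jh}\ge1/K$, then $[p_j,q_j+L]$ is admissible for $(j,h)$. Thus $\rho_{jh}\le1/K+15P_h(\mathcal N_a)$ for every $h$. Summing $E_j(t)$ over these nodes shows that there are at most
$$\frac{(1+1/K)M+15P(\mathcal N_a)}{1-1/K}$$
of them.

Summing over $a$ and using (11), we obtain $J^*\le Mz+O(M/K+K^2+\Lambda)z$. The choice of $K$ gives the result. ∎

The following example shows that the leading constant in Theorem 3 and the term $\min\{M,\psi(\kappa)\}$ in Theorem 2 are both necessary.

**Example 1.** Take $B$ entities, $R$ batches of $B$ nodes each, and $\beta=\infty$. Put $T_a=(10B+1)^a$. The nodes of batch $a\in\{1,\ldots,R\}$ have $d_j=T_a$ and $r_j=4T_a$. Entity 1 has $\rho_{j1}=1/2$ on every node, and the other entities have $\rho_{jh}=1/T_R$.

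A relay policy repairs all $RB$ nodes. In step $T_a-1$, each entity starts on a different node of batch $a$. Entity 1 repairs its own node and then takes over the others one at a time. Each remaining entity targets its node until it is relieved. Entity 1 needs at most $10T_a$ steps per node, so the batch is finished by time $T_{a+1}-1$.

Now consider an exclusive policy. If entity 1 repairs a node $j$ of batch $a$, then (1) and (2) give $E_j(5T_a)\ge4T_a$. The node therefore takes at least $8T_a/3$ of that entity's first $5T_a$ steps, which is more than half. So entity 1 repairs at most one node per batch.

If another entity $h$ repairs $j$, then $\tau_j\ge W_{jh}\ge r_jT_R\ge4T_R$, so $E_j(5T_R)\ge4T_R$. By the same argument, $h$ repairs at most one node in total. Hence
$$\frac{J^*}{J_1^*}\ge\frac{RB}{R+B-1}.$$

Taking $B=M$ and $R\to\infty$ gives $\Gamma_1(M,\infty)\ge M$. Taking $R=B$ gives a ratio of at least $B/2$ with disparity at most $(10B+1)^B$. For $\kappa\ge11$, choose the largest $B\le M$ for which this is at most $\kappa$. For smaller $\kappa$, use $\Gamma_1\ge1$. In both cases $\Gamma_1(M,\kappa)=\Omega(\min\{M,\psi(\kappa)\})$.

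**Remark 1.** Example 1 uses exponentially long lifetimes $d_j$, and this is unavoidable. Since $2^{p_j+1}\le d_j$, the first claim of Lemma 6 shows that $J^*=O(\log(2+\max_jd_j))\,J_1^*$ on every instance.

## IV. Policies with Several Entities per Node

In Example 1, slow entities keep nodes alive for a fast entity to finish. We now show that this division of labor removes the term $\min\{M,\psi(\kappa)\}$ on every instance.

Assume $M\ge2$ and put $m=\lfloor M/2\rfloor$. For each $j$, $h$ and $p\ge0$ with $2^{p+1}\le d_j$, define the *size* $w=\lceil(r_j+2^p)/\rho_{jh}\rceil$. Let $\bar q$ be the least nonnegative integer such that $\bar q\ge p$ and $2^{\bar q}\ge Nw$ for all these triples.

Each triple gives a *relay offer* $(j,h,[p,q])$ of size $w$ for every $q\in[p,\bar q]$. Let $Q_h(I)$ count the accepted relay offers of $h$ whose last epoch lies in $I$, and put $Q=\sum_hQ_h$.

> **Algorithm 2: Allocation with one hand-off**
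>
> 1. Scan the relay offers in nondecreasing order of $q$, breaking ties by nondecreasing size. Accept an offer if its node has no accepted relay offer and both of the following hold:
>    - (i) $Q([p,q])<m$;
>    - (ii) its size, plus the sizes of the accepted offers of $h$ with last epoch $q$, is at most $2^q$.
> 2. Call the $m$ entities with the fewest accepted offers *holders*, and discard their offers.
> 3. Give each remaining offer its own block of $w$ consecutive steps of its entity in epoch $q$.
> 4. Assign each remaining offer to a holder so that each holder's windows are disjoint. The holder targets the node from step $2^p$ until the block begins.

**Lemma 8.** If $G'$ relay offers are accepted, Algorithm 2 returns in polynomial time a relay policy with reward at least $G'/2$.

*Proof.* Step 2 retains at least half of the offers, and test (ii) makes step 3 possible.

Among the accepted windows that contain a given epoch, the one accepted last contains the last epochs of all the others. By test (i), there are at most $m$ such windows. Greedy coloring of intervals therefore carries out step 4.

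When its block begins, a node has health at least $d_j-2^p>0$, so the block repairs it. The number of offers is polynomial in the input length. ∎

**Theorem 4.** Consider an instance with positive rates, disparity at most $\kappa$, arbitrary costs and any budget. Taking the better of Algorithms 1 and 2 and applying Lemma 1 gives in polynomial time a relay policy whose reward $J$ satisfies $J^*=O(\Lambda)J$.

*Proof.* For $M=1$ we use Algorithm 1 alone, and Theorem 1 suffices. Let $M\ge2$, and take an optimal unrestricted policy as the reference. By Lemmas 4, 6 and 8, it is enough to show that $O(\Lambda G+G')$ regular nodes have no accepted relay offer.

Lemma 7 with $\nu=Q/m$ gives this bound for the nodes with $Q(I_j)\ge m$, because $M/m\le3$.

Consider a remaining node $j$, so that $Q(I_j)<m$. Every relay offer of $j$ whose window lies in $I_j$ must have failed test (ii). An offer with last epoch $\bar q$ never fails that test, so $q_j<\bar q$. Thus, for every $h$, the offer $(j,h,I_j)$ exists and failed test (ii).

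Let $w_{jh}$ be its size. The tie-breaking rule gives $(Q_h(q_j)+1)w_{jh}>2^{q_j}$. For $h\in\mathcal H_j$ we have $w_{jh}\le2^{q_j}$, so $Q_h(q_j)\ge1$ and
$$2Q_h(q_j)\,w_{jh}>2^{q_j}.\tag{12}$$

We also have $\sum_{h\in\mathcal H_j}W_{jh}/w_{jh}\ge1/4$. This is clear if some nonzero term has $w_{jh}=1$. Otherwise $w_{jh}\le2(r_j+\sigma_j)/\rho_{jh}$ in every nonzero term, and the bound follows from (4).

Together with (12), this gives $\sum_hQ_h(q_j)W_{jh}\ge2^{q_j}/8$. By (6), at most $8Q(q)$ of the remaining nodes have $q_j=q$. There are therefore at most $8G'$ of them. ∎

Our last example shows that a larger fixed number of entities per node does not improve the order of this bound, even with unlimited hand-offs among them.

**Example 2.** Fix $k,D\ge1$, and put $b=2k$, $M=b^D$ and $\beta=\infty$. Identify the entities with the words $h\in\{1,\ldots,b\}^D$. Take $M$ consecutive epochs, starting at an epoch $i_0$ with $2^{i_0}\ge5M^2$. Label them by the words $y\in\{1,\ldots,b\}^D$ in lexicographic order. Say that $h$ *avoids* $y$ if the two words differ in every coordinate.

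A *group* of level $a\in\{1,\ldots,D\}$ is a pair $(\omega,S)$ with the following properties:

- $\omega$ is a word of length $a-1$;
- $S$ is a set of $b$ entities that agree in all coordinates except the $a$th;
- the members of $S$ differ from $\omega$ in each of the first $a-1$ coordinates.

The window $[p,q]$ of the group consists of the epochs whose labels begin with $\omega$. The group has $n_a=M(b-1)^{D-a}$ nodes, each with
$$d_j=2^{p+1},\qquad r_j=2^{q+1},\qquad \rho_{jh}=\begin{cases}5n_a&\text{if }h\in S,\\1&\text{otherwise.}\end{cases}$$
Repair is thus at least as fast as deterioration, and the disparity is at most $5M^2$. Level $a$ has $b^{a-1}(b-1)^{a-1}b^{D-a}$ groups, so
$$N=DM^2(b-1)^{D-1}/b.$$

*An unrestricted policy repairs every node.* In the epoch labeled $y$ of its window, let a group of level $a$ be served by the member $h\in S$ with $h_a=y_a$. Then $a$ is the first coordinate in which $h$ and $y$ agree. Hence $h$ and $y$ determine the group, and no entity serves two groups in one epoch. By Lemma 3(b) with $s=5n_a$, each node needs at most $2^i/n_a$ steps in epoch $i$. So $J^*=N$.

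*A $k$-policy repairs few nodes.* Define $\pi_h(y)=6M$ if $h$ avoids $y$, and $\pi_h(y)=2$ otherwise. Then
$$\sum_{h,y}\pi_h(y)\le6M^2(b-1)^D+2M^2\le8M^2(b-1)^D.$$

Suppose a $k$-policy repairs a node $j$ of a group $(\omega,S)$ of level $a$. Let $\mathcal T$ be the set of entities to which $j$ is allocated. Let $Y_j$ consist of the labels that

- begin with $\omega$,
- differ in coordinate $a$ from every member of $\mathcal T\cap S$, and
- differ in each later coordinate from the members of $S$.

Since $|\mathcal T|\le k$, we have $|Y_j|\ge k(b-1)^{D-a}$. Every member of $\mathcal T\cap S$ avoids every $y\in Y_j$. Therefore
$$1+\rho_{jh}\le(b-1)^{D-a}\pi_h(y)\quad\text{for all }h\in\mathcal T,\ y\in Y_j.$$

If $y$ labels epoch $i$, put $t_y=2^{i+2}$. For $y\in Y_j$ we have $i\in[p,q]$, so (1) and (2) give $E_j(t_y)\ge\min\{t_y-2^{p+1},2^{q+1}\}\ge t_y/2$. It follows that
$$\sum_{y\in Y_j}\sum_h\pi_h(y)\frac{W_{jh}(t_y)}{t_y}\ge\frac k2.$$
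Summing over the repaired nodes and using $\sum_jW_{jh}(t_y)\le t_y$ gives $J_k^*\le16M^2(b-1)^D/k$. Hence
$$\frac{J^*}{J_k^*}\ge\frac{D}{32(2k-1)}.$$

For arbitrary bounds $M$ and $\kappa$, choose the largest $D\ge1$ with $5b^{2D}\le\min\{M,\kappa\}$. If there is none, use $\Gamma_k\ge1$. We obtain
$$\Gamma_k(M,\kappa)=\Omega\!\left(\frac{\Lambda}{k\log2k}\right).\tag{13}$$

Theorems 2–4 and Examples 1 and 2 together give the following answer to Problem 1.

**Corollary 1.** For all $M\ge1$ and $\kappa\in[1,\infty]$,
$$\Gamma_1(M,\kappa)=\Theta\big(\Lambda+\min\{M,\psi(\kappa)\}\big),\qquad M\le\Gamma_1(M,\infty)\le M+O(M^{2/3}).$$
For each fixed $k\ge2$, $\Gamma_k(M,\kappa)=\Theta(\Lambda)$, where only the lower constant depends on $k$. The worst-case ratio is also $\Theta(\Lambda)$ for relay policies, and for exclusive policies on instances with $\Delta_{inc}^{j,h}\ge\Delta_{dec}^j$ for all $j$ and $h$.

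**Remark 2.** None of the policies we construct has two entities targeting the same node in the same step. Corollary 1 therefore remains true if such simultaneous work is forbidden.

## V. Summary

We determined the order of the worst-case loss from allocating each deteriorating component to a single agency, for arbitrary positive rates, costs and budgets. The loss is bounded when the agencies have comparable repair rates, and it is asymptotically $M$ in general. One hand-off per component reduces it to order $\log M$, which no fixed number of agencies per component can improve.

Three questions remain. By (13), a constant loss requires $\Omega(\log M/\log\log M)$ agencies per component in the worst case, and we do not know how many suffice. The constant in Theorem 1 has not been optimized. Finally, our proofs count all components equally, and we have not treated components with different weights.

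## References

[1] H. Gehlot, S. Sundaram, and S. V. Ukkusuri, "Policies for multi-agency recovery of physical infrastructure after disasters," arXiv:2009.14181, 2020.

[2] H. Gehlot, S. Sundaram, and S. V. Ukkusuri, "Optimal policies for recovery of multiple systems after disruptions," arXiv:1904.11615, 2019.

[3] B. Kalyanasundaram and K. R. Pruhs, "Eliminating migration in multi-processor scheduling," *Journal of Algorithms*, vol. 38, no. 1, pp. 2–24, 2001.

[4] N. Megow and B. Zondervan, "The power of migration on identical machines is two," arXiv:2611.12034, 2026.

[5] G. Karakostas and S. G. Kolliopoulos, "The benefit of migration in throughput maximization on unrelated machines and under restricted assignment," arXiv:2611.27918, 2026.

[6] S. Gawiejnowicz, *Time-Dependent Scheduling*. Springer, 2008.

[7] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, and B. Schieber, "A unified approach to approximating resource allocation and scheduling," *Journal of the ACM*, vol. 48, no. 5, pp. 1069–1090, 2001.

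[8] M. M. Halldórsson and P. Mitra, "Wireless capacity with oblivious power in general metrics," in *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2011.

[9] G. H. Hardy and J. E. Littlewood, "A maximal theorem with function-theoretic applications," *Acta Mathematica*, vol. 54, pp. 81–116, 1930.
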